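# Weak Convergence of the Empirical Process Indexed by the Convex Subsets of $\mathbb R^d$ under an Arbitrary Law

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $P$ be any Borel probability measure on $\mathbb R^d$. We prove that the empirical process indexed by the closed convex sets converges weakly if and only if the corresponding Gaussian process has a version with bounded, uniformly continuous paths. Bolthausen obtained this convergence for Lebesgue measure on the unit square. The main step shows that, for every $P$, a polynomial bound on the metric entropy of the convex sets implies the same bound, up to a constant factor, on their bracketing entropy. We also estimate the empirical process from above and below by the mass that can be covered with halfspaces of small measure.

## §0. Introduction

Let $X_1,X_2,\dots$ be independent random points of $\mathbb R^d$ with law $P$, and let $S$ be the class of closed convex sets. Put
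$$\mu_n(A)=\frac1n\sum_{i=1}^n1_A(X_i),\qquad Y_n(A)=\sqrt n\,(\mu_n(A)-P(A)).$$
The only possible limit of $Y_n$ is the centred Gaussian process $G$ with covariance $P(A\cap B)-P(A)P(B)$. Dudley [7] showed that $G$ has continuous paths when $P$ is Lebesgue measure on the unit square $I^2$, and Bolthausen [4] then proved that $Y_n$ converges to it. We show that the second of these facts always follows from the first:

*For every $d$ and every $P$, the class $S$ is $P$-Donsker if and only if it is $P$-pregaussian.*

The terms are recalled in §3. Nothing is assumed about a density, the support or the atoms of $P$. The hypothesis cannot be weakened, since it only asks that the limit exist. For other classes the implication is false. Under Lebesgue measure, for instance, the Gaussian process indexed by the finite subsets of $I^2$ vanishes, while the supremum of $Y_n$ is $\sqrt n$.

The difficulty is that $G$ gives only metric information about $S$, whereas $Y_n$ reacts to sets of very small measure. To control $Y_n$ we have to enclose each convex set between two sets from a short list. For Lebesgue measure this is done with parallel bodies, which are of no use for a general $P$. In §1 we introduce a function $m(\delta)$, the largest mass that halfspaces can cover in portions of size $\delta$, and bound it by the metric entropy. In §2 we construct the enclosing sets from $m$ alone. The main theorem is proved in §3. In §4 we show that $\int_0^1m(\delta)\delta^{-3/2}d\delta<\infty$ is sufficient for convergence and that $m(\delta)=o(\sqrt\delta)$ is necessary. The examples of §5 test these conditions. One of them is an absolutely continuous law on $I^2$ for which $Y_n$ converges although the entropy integral diverges.

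Earlier extensions of [4] rest on hypotheses about a density or about the bracketing numbers. The bracketing theorems of Dudley [9] and Ossiander [16], with the entropy estimates of [6, 8], cover bounded densities with bounded support in the plane. Van der Vaart [18] treats unbounded supports by partitioning the sample space. For Lebesgue measure on the three-dimensional cube convergence fails (Dudley [10]). Han [13] gives sharp orders for $\sup|Y_n|$ under separate polynomial hypotheses on the bracketing and the metric entropy.

For general classes, the criteria of Giné and Zinn [12], Andersen, Giné, Ossiander and Zinn [1] and Talagrand [17] require the pregaussian property together with a second condition, which concerns brackets or the traces of the class on the sample. Our contribution is that convex sets need no second condition. As far as we know, this is new already in the plane.

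Several ideas are borrowed. The function $m$ is the measure of the wet part of Bárány and Larman [3] (see [2] for general measures), maximized over the restrictions of $P$. Lemma 1 adapts the cap construction of [8]. The second half of the proof of Lemma 2 is the argument of Braverman, Kol, Moran and Saxena [5] for halfspaces. The tree in Proposition 2 is in the spirit of the container algorithm of Kleitman and Winston [14], and is steered by the method of conditional expectations. The Gaussian comparison in §3 follows [12].

## §1. Notations and Halfspaces of Small Measure

We complete $P$ and write $\rho(A,B)=P(A\triangle B)$. Let $S'$ be the class of all convex sets, closed or not. Both $S$ and $S'$ contain $\emptyset$. Constants $C$ depend only on $d$, and constants $C_\alpha$ only on $d$ and $\alpha$. They may change from line to line.

Let $N(\varepsilon)$ be the largest number of members of $S$ whose mutual $\rho$-distances exceed $\varepsilon$. For Borel sets $L\subset U$, the *bracket* $[L,U]$ consists of the sets $A$ with $L\subset A\subset U$, and its *size* is $P(U\setminus L)$. Let $N_{[\,]}(\varepsilon)$ be the least number of brackets of size at most $\varepsilon$ which cover $S'$. Clearly $N\le N_{[\,]}$.

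For $\delta>0$ let $m(\delta)$ be the supremum of $P(R)$ over all Borel sets $R$ that can be covered by finitely many open halfspaces $H$, each satisfying $P(R\cap H)\le\delta$. The function $m$ is nondecreasing and equals $1$ for $\delta\ge1$. For a Borel set $Q$ put
$$Q_\delta=\{x\in Q:\ P(Q\cap H)>\delta\text{ for every open halfspace }H\ni x\}.$$
The set $Q\setminus Q_\delta$ is the trace on $Q$ of a union of open halfspaces $H$ with $P(Q\cap H)\le\delta$. Countably many of them give the same union. Passing to finite subunions, we obtain
$$P(Q\setminus Q_\delta)\le m(\delta).\tag{1.1}$$

This section is devoted to the following estimate.

**Proposition 1.** *Let $\alpha,K>0$ and $K'\ge0$, and suppose that*
$$\log N(\varepsilon)\le K\varepsilon^{-\alpha}+K'\qquad(0<\varepsilon\le1).\tag{1.2}$$
*Then $m(\delta)\le C_\alpha\big((K\delta)^{1/(1+\alpha)}+K'\delta\big)$ for all $\delta>0$.*

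**Lemma 1.** *Let $Q$ be a Borel set, $t>0$, and $H_1,\dots,H_k$ open halfspaces, $k\ge1$. If $P(Q\cap H_i)\le t$ for each $i$ and $P(Q\cap\bigcup H_i)\ge 3kt/4$, then $\log N(kt/48)\ge k/24$.*

*Proof.* Let $D_i=(Q\cap H_i)\setminus\bigcup_{j\ne i}H_j$. Counting the multiplicity with which a point is covered gives
$$\sum_iP(D_i)\ge2P\Big(Q\cap\bigcup_iH_i\Big)-\sum_iP(Q\cap H_i)\ge kt/2.$$
As $P(D_i)\le t$, the number $\ell$ of indices with $P(D_i)\ge t/4$ is at least $k/3$. For a set $J$ of such indices let $A_J=\bigcap_{i\in J}H_i^c\in S$. Then $\rho(A_J,A_{J'})\ge(t/4)\,\#(J\triangle J')$.

By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ contains at most a fraction $e^{-\ell/8}$ of the sets $J$. So there are at least $e^{\ell/8}$ sets $J$ with mutual Hamming distances greater than $\ell/4$. The corresponding $A_J$ have mutual distances greater than $\ell t/16\ge kt/48$. ∎

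*Proof of Proposition 1.* Let $R$ be covered by a finite family $\mathcal H$ as in the definition of $m(\delta)$. Put $t_j=(3/4)^j\delta$. We construct $R=R_0\supset R_1\supset\cdots$ with $P(R_j\cap H)\le t_j$ for all $H\in\mathcal H$.

Given $R_j$, delete from it one member of $\mathcal H$ after another, each time choosing a member which removes mass greater than $t_{j+1}$. Stop when there is none. Let $k_j$ be the number of deletions and $R_{j+1}$ the remainder. Then
$$\tfrac34k_jt_j\le P(R_j\setminus R_{j+1})\le k_jt_j .$$
Since $P(R_j)\le t_j\,\#\mathcal H\to0$, it follows that $P(R)\le\sum_j k_jt_j$.

If $k_j\ge1$, Lemma 1 with $Q=R_j$ and (1.2) give $k_j\le24K(48/k_jt_j)^\alpha+24K'$. Hence either $k_j\le48K'$ or $(k_jt_j)^{1+\alpha}\le48^{1+\alpha}Kt_j$. In all cases
$$k_jt_j\le48\big((Kt_j)^{1/(1+\alpha)}+K't_j\big),$$
and we sum over $j$. ∎

## §2. Approximating Convex Sets from Both Sides

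We shall shrink brackets step by step. One step is described by the next proposition. It is essential that its exponent contains no logarithmic factor.

**Proposition 2.** *Let $R$ be a Borel set with $r=P(R)>0$, and let $m(\delta)\le r/8$. There is a family of at most $\exp(Cr/\delta)$ Borel subsets of $R$, each of mass at least $r/16$, such that every convex set either contains one of them or is disjoint from one of them.*

The hypothesis forces $\delta<r$, because otherwise any two open halfspaces covering $\mathbb R^d$ would show that $m(\delta)\ge r$. We need two lemmas.

**Lemma 2.** *There is $M=M(d)$ with the following property. Let $\mu$ be a finite Borel measure, $\delta>0$, and $x$ a point such that $\mu(H)\ge\delta$ for every open halfspace $H\ni x$. Then there are at most $M$ Borel sets $T$ with $\mu(T)\ge\delta/(8(d+1))$ such that every convex set not containing $x$ is disjoint from one of them.*

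*Proof.* We may assume that $\mu$ is a probability measure. Put $a=1/(d+1)$. Let $\mathcal T$ consist of the intersections of at most $d+1$ sets of the form $\{f>0\}$ or $\{f\ge0\}$ with $f$ affine. This is a Vapnik–Chervonenkis class. By [20], every probability measure is within $\eta$, uniformly on $\mathcal T$, of the uniform distribution on some finite multiset whose size is bounded in terms of $d$ and $\eta$.

Choose a finite multiset $Z$ whose uniform distribution $\mu'$ is within $a\delta/8$ of $\mu$. As long as possible, remove from $Z$ groups of at most $d+1$ points whose convex hull contains $x$. Let $Z'$ be the multiset of removed points. By Carathéodory's theorem, $x$ is not in the convex hull of the remaining points, so some open halfspace containing $x$ misses all of them. Thus $\#Z'\ge(\delta/2)\#Z$. The uniform distribution $\mu''$ on $Z'$ therefore satisfies $\mu'\ge(\delta/2)\mu''$. An affine function which is positive at $x$ is positive at some point of each group, so
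$$\mu''(f>0)\ge a\quad\text{whenever } f(x)>0.\tag{2.1}$$

Next choose a multiset $Z''$, of size bounded in terms of $d$, which approximates $\mu''$ within $a^2/2$ on $\mathcal T$. For $J\subset Z''$, the affine functions that are nonnegative on $J$ form a polyhedral cone in a space of dimension $d+1$. Fix a set of generators for each of these cones, their number being bounded in terms of $d$. List all sets
$$T=\{g_1\ge0,\dots,g_{d+1}\ge0\}\quad\text{with}\quad\mu''(T)\ge a/2,$$
where the $g_i$ are generators, not necessarily distinct, of one of the cones. The length of the list is bounded in terms of $d$. Each listed set has
$$\mu(T)\ge a\delta/4-a\delta/8=a\delta/8.$$

Let $f$ be affine with $f(x)>0$. We claim that $\{f\ge0\}$ contains a listed set. Take $J=Z''\cap\{f>0\}$. By Carathéodory's theorem for cones, $f$ is a nonnegative combination of $d+1$ generators $g_i$ of the cone belonging to $J$. Their set $T$ lies in $\{f\ge0\}$. The set $\{f>0,\ g_i<0\}$ misses $Z''$, so its $\mu''$-mass is at most $a^2/2$. By (2.1), $\mu''(T)\ge a-(d+1)a^2/2=a/2$, and the claim follows.

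Now let a convex set $A$ meet every listed $T$, say in $y_T$. If $x$ were outside the convex hull of the finitely many $y_T$, some affine $f$ would satisfy $f(x)>0>f(y_T)$ for all $T$. This contradicts the claim. Hence $x\in A$. ∎

Fix $R,r,\delta$ as in Proposition 2, and put
$$\nu=P(\,\cdot\cap R)/r,\qquad q=8(d+1)r/\delta .$$
From (1.1), and from Lemma 2 applied to the restriction of $P$ to $Q$, we have for every Borel set $Q\subset R$:

(2.2) $\nu(Q_\delta)\ge\nu(Q)-1/8$.

(2.3) For each $x\in Q_\delta$ there are at most $M$ Borel sets $T\subset Q$ with $\nu(T)\ge1/q$ such that every convex set not containing $x$ misses one of them.

**Lemma 3.** *Let $\xi_1,\dots,\xi_s$ be independent with law $\nu$, and let $\Xi$ be their convex hull. Then*
$$\Pr\{\nu(\Xi)\le1/16\}\le(2M)^q\,4^{-s}.$$

*Proof.* For a Borel set $Q\subset R$ let
$$\Omega(Q)=\{\nu(\Xi)\le1/16,\ \xi_1,\dots,\xi_s\in Q\}.$$
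We may assume $\Pr\Omega(R)>0$. Suppose that $\Pr\Omega(Q)>0$ and $\nu(Q)>1/4$. Then $\nu(Q_\delta)>1/8$ by (2.2), while Fubini's theorem gives
$$\int\Pr\{x\in\Xi\mid\Omega(Q)\}\,\nu(dx)\le1/16 .$$
So some $x\in Q_\delta$ lies outside $\Xi$ with conditional probability at least $1/2$. For one of the sets $T$ in (2.3) we then have
$$\Pr\Omega(Q\setminus T)\ge\Pr\Omega(Q)/(2M).$$
Start with $Q=R$ and repeat this step. After at most $q$ steps we arrive at a set $Q$ with $\nu(Q)\le1/4$, and for this set $\Pr\Omega(Q)\le4^{-s}$. ∎

*Proof of Proposition 2.* Let $s$ be the least integer with $2^s>(2M)^q$, so that $s\le Cq$. For $0\le j\le s$ define the Borel function
$$\Psi_j(x_1,\dots,x_j)=\Pr\{\nu(\operatorname{conv}(x_1,\dots,x_j,\xi_{j+1},\dots,\xi_s))\le1/16\}.$$
Integrating $\Psi_{j+1}$ over its last variable with respect to $\nu$ gives $\Psi_j$. By Lemma 3, $2^s\Psi_0<1$.

We build a finite tree whose nodes have the form $(Q;x_1,\dots,x_j)$ and satisfy
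$$\Psi_j(x_1,\dots,x_j)\le2^j\Psi_0.\tag{2.4}$$
The root has $Q=R$ and $j=0$. A node is a leaf if $j=s$ or $\nu(Q)\le5/8$. At any other node $\nu(Q_\delta)>1/2$. By Markov's inequality we can therefore fix $x\in Q_\delta$ with
$$\Psi_{j+1}(x_1,\dots,x_j,x)\le2\Psi_j(x_1,\dots,x_j).$$
The children of the node are $(Q;x_1,\dots,x_j,x)$ and the nodes $(Q\setminus T;x_1,\dots,x_j)$, where $T$ runs through the sets of (2.3). All of them satisfy (2.4).

Along a branch there are at most $s$ steps of the first kind and at most $q$ of the second. So the number of leaves is at most $(M+1)^{s+q}\le\exp(Cr/\delta)$.

Say that a convex set $A$ *fits* a node if $x_1,\dots,x_j\in A$ and $A\cap R\subset Q$. Every $A$ fits the root. If $A$ fits a node which is not a leaf, it fits the first child when $x\in A$, and by (2.3) one of the other children when $x\notin A$. Hence $A$ fits a leaf.

To a leaf with $\nu(Q)\le5/8$ we assign the set $R\setminus Q$. It has $\nu$-mass at least $3/8$ and is disjoint from every $A$ that fits the leaf.

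At any other leaf $j=s$, and $\Psi_s(x_1,\dots,x_s)<1$ by (2.4). But $\Psi_s$ takes only the values $0$ and $1$. So $R\cap\operatorname{conv}(x_1,\dots,x_s)$ has $\nu$-mass greater than $1/16$. We assign this set to the leaf. It is contained in every $A$ that fits the leaf. The assigned sets form the required family. ∎

From now on $\theta=15/16$.

**Corollary 1.** *If $m(\delta_j)\le\theta^j/8$ for $j=1,\dots,J$, then*
$$\log N_{[\,]}(\theta^J)\le C\sum_{j=1}^J\theta^j/\delta_j.\tag{2.5}$$

*Proof.* Begin with the bracket $[\emptyset,\mathbb R^d]$. Suppose that $S'$ is covered by brackets of size at most $\theta^{j-1}$. For each of them, $[L,U]$ say, whose size $r$ exceeds $\theta^j$, apply Proposition 2 to $R=U\setminus L$ and $\delta_j$. Replace $[L,U]$ by the brackets $[L\cup D,U]$ and $[L,U\setminus D]$, where $D$ runs through the resulting family. The new brackets have size at most $\theta r\le\theta^j$ and cover the convex sets in $[L,U]$. Since $1<r/\delta_j\le\theta^{j-1}/\delta_j$, the total number grows by a factor of at most $\exp(C\theta^j/\delta_j)$. ∎

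**Proposition 3.** *If* (1.2) *holds, then*
$$\log N_{[\,]}(\varepsilon)\le C_\alpha\big(K\varepsilon^{-\alpha}+K'\log(2/\varepsilon)\big)\qquad(0<\varepsilon\le1).$$

*Proof.* Define $\delta_j$ by $\theta^j/\delta_j=b\,(K\theta^{-j\alpha}+K')$. If $b=b(\alpha)$ is large enough, Proposition 1 gives $m(\delta_j)\le\theta^j/8$. Apply (2.5) with the least $J$ for which $\theta^J\le\varepsilon$. ∎

## §3. Weak Convergence under an Arbitrary Law

We use outer expectations $E^*$ as in [19]. A class of measurable sets is *$P$-Donsker* if $Y_n$ converges weakly, in the space of bounded functions on the class, to a tight Borel version of $G$. It is *$P$-pregaussian* if $G$ has a version whose paths are bounded and uniformly $\rho$-continuous on the class.

We write $\|\cdot\|$ for the supremum norm over $S$. The expected supremum of a Gaussian process is defined through finite subsets of its index set.

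**Theorem 1.** *Let $d\ge1$ and let $P$ be any Borel probability measure on $\mathbb R^d$. The following are equivalent:*

(i) *$S$ is $P$-pregaussian.*

(ii) *$S$ is $P$-Donsker.*

(iii) *All convex sets are measurable for the completion of $P$, and $S'$ is $P$-Donsker.*

*Moreover, for every $P$,*
$$E\|G\|\le\sup_nE^*\|Y_n\|\le C\,(1+E\|G\|),\tag{3.1}$$
*where $C$ depends only on $d$.*

Let $W$ be the centred Gaussian process on $L^2(P)$ with covariance $\int fg\,dP$. On sets it can be realized as $W(A)=G(A)+\gamma P(A)$, where $\gamma$ is an independent standard normal variable. Its canonical metric on $S$ is $\sqrt\rho$. Sudakov's minoration ([15], Theorem 3.18 and Corollary 3.19) states in our notation that
$$\varepsilon\log N(\varepsilon)\le C(E\|W\|)^2,\qquad\text{and, under (i),}\qquad\lim_{\varepsilon\to0}\varepsilon\log N(\varepsilon)=0.\tag{3.2}$$

For measurable $h$ with values in $[0,1]$ we have $Ee^{h(X_1)}\le1+(e-1)Ph\le e^{2Ph}$. Consequently any $k$ such functions satisfy
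$$E\max_h(\mu_nh-2Ph)\le(\log k)/n.\tag{3.3}$$

**Lemma 4.** *If $F$ is a set of $k$ measurable functions with values in $[-1,1]$, then*
$$E\max_{f\in F}|Y_nf|\le C\Big(E\max_{f\in F}|Wf|+\frac{\log 2k}{\sqrt n}\Big).$$

*Proof.* Replace $F$ by $F\cup(-F)$, which allows us to drop the absolute values. By symmetrization, the left side is at most
$$\sqrt{2\pi}\,E\max_f n^{-1/2}\sum_i g_if(X_i),$$
with independent standard normal $g_i$. Put
$$\Delta=\max_{f,f'\in F}\big(\mu_n(f-f')^2-2P(f-f')^2\big)\ge0.$$
By (3.3), $E\Delta\le8(\log2k)/n$.

Condition on the sample. The increments of $n^{-1/2}\sum g_if(X_i)$ have variances no larger than those of $\sqrt2\,Wf+\sqrt{\Delta/2}\,\gamma_f$, where the $\gamma_f$ are further independent standard normal variables. By the Sudakov–Fernique inequality ([15], §3.3), the conditional expectation of the maximum is at most $\sqrt2\,E\max_fWf+\sqrt{\Delta\log2k}$. Integrating over the sample finishes the proof. ∎

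**Lemma 5.** *Let $\mathcal A$ be a class of measurable convex sets, and let $N_{[\,]}(\varepsilon)<\infty$. There is a map $\pi:\mathcal A\to\mathcal A$ with at most $N_{[\,]}(\varepsilon)$ values such that $\rho(A,\pi A)\le\varepsilon$ and*
$$E^*\sup_{A\in\mathcal A}|Y_n(A)-Y_n(\pi A)|\le3\sqrt n\,\varepsilon+\frac{\log N_{[\,]}(\varepsilon)}{\sqrt n}.$$

*Proof.* Take a minimal cover by brackets $[L_i,U_i]$. Choose a member of $\mathcal A$ in each bracket that has one, and let $\pi A$ be the member chosen in the first bracket containing $A$. The supremum is at most $\sqrt n\,(\varepsilon+\max_i\mu_n(U_i\setminus L_i))$. Now use (3.3). ∎

*Proof of Theorem 1.* Clearly (iii) implies (ii). A tight Gaussian process is uniformly continuous in its canonical metric ([19], Example 1.5.10), and for $G$ this metric is at most $\sqrt\rho$. So (ii) implies (i).

Assume (i). By (3.2), for every $K>0$ there is $K'$ such that (1.2) holds with $\alpha=1$. Proposition 3 shows that $N_{[\,]}$ is finite and that $\limsup_{\varepsilon\to0}\varepsilon\log N_{[\,]}(\varepsilon)\le CK$. Hence
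$$\lim_{\varepsilon\to0}\varepsilon\log N_{[\,]}(\varepsilon)=0.\tag{3.4}$$
In particular every convex set lies in brackets of arbitrarily small size. It is therefore measurable, and $(S',\rho)$ is totally bounded.

By inner regularity, and because the convex hull of a compact set is compact, $S$ is $\rho$-dense in $S'$. So the quantity
$$w(\eta)=E\sup\{|W(A)-W(B)|:\ A,B\in S',\ \rho(A,B)<\eta\}$$
is unchanged when $S'$ is replaced by $S$. The supremum of a bounded Gaussian process is integrable, so (i) and dominated convergence give $w(\eta)\to0$ as $\eta\to0$.

Fix $\tau,\eta>0$ and apply Lemma 5 with $\mathcal A=S'$ and $\varepsilon=\tau/\sqrt n$. By (3.4), $\log N_{[\,]}(\varepsilon)=o(\sqrt n)$. If $\rho(A,B)<\eta$ and $n$ is large, then $\rho(\pi A,\pi B)<2\eta$. Apply Lemma 4 to the corresponding functions $1_{\pi A}-1_{\pi B}$, of which there are at most $N_{[\,]}(\varepsilon)^2$. The two lemmas yield
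$$\limsup_{n\to\infty}E^*\sup_{\substack{A,B\in S'\\ \rho(A,B)<\eta}}|Y_n(A)-Y_n(B)|\le6\tau+Cw(2\eta).$$
Letting $\tau\to0$ and then $\eta\to0$, we see that $Y_n$ is asymptotically equicontinuous on $(S',\rho)$. Together with total boundedness and the multivariate central limit theorem, this proves (iii) ([19], Theorems 1.5.4 and 1.5.7).

The first inequality in (3.1) follows from the central limit theorem and Fatou's lemma. For the second let $\Gamma=E\|W\|$, so that $\sqrt{2/\pi}\le\Gamma\le1+E\|G\|$. Since $\|Y_n\|\le\sqrt n$, we may assume $\Gamma\le\sqrt n$. By (3.2) and Proposition 3 with $K'=0$,
$$\log N_{[\,]}(\Gamma/\sqrt n)\le C\Gamma\sqrt n .$$
Lemma 5 with $\mathcal A=S$ and $\varepsilon=\Gamma/\sqrt n$, followed by Lemma 4 for the indicators of the sets $\pi A$, gives $E^*\|Y_n\|\le C\Gamma$. ∎

## §4. Conditions in Terms of Halfspaces

The function $m$ also gives explicit estimates. They hold whether or not $Y_n$ converges.

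**Theorem 2.** *For every Borel probability measure $P$ on $\mathbb R^d$ and every $n$,*
$$\frac{\sqrt n}{8}\,m\Big(\frac1{2n}\Big)-\frac12\le E^*\|Y_n\|\le C\int_{1/n}^\infty m(\delta)\,\delta^{-3/2}\,d\delta.\tag{4.1}$$
*The class $S$ is $P$-Donsker if $\int_0^1m(\delta)\delta^{-3/2}d\delta<\infty$, and only if $m(\delta)=o(\sqrt\delta)$ as $\delta\to0$.*

*Proof.* We begin with the lower bound. Let $R$ be covered by finitely many open halfspaces $H$ with $P(R\cap H)\le1/(2n)$. For $x\in R$ let $H(x)$ be the first of them which contains $x$. Call $i\le n$ *isolated* if $X_i\in R$ and no $X_j$ with $j\le n$, $j\neq i$, lies in $R\cap H(X_i)$. This has probability at least $P(R)/2$.

Let $\sigma_i$ be independent random signs, and let $A$ be the convex hull of those $X_i$ for which $i$ is isolated and $\sigma_i=1$. If $i$ is isolated and $\sigma_i=-1$, then $A\subset H(X_i)^c$, so $X_i\notin A$. Also, $A$ does not depend on the signs of the indices that are not isolated. Thus
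$$E\sum_i\sigma_i1_A(X_i)\ge nP(R)/4.$$
By the desymmetrization inequality ([19], Lemma 2.3.6), the left side is at most $2\sqrt n\,E^*\|Y_n\|+\sqrt n$. This gives the lower bound.

Denote the integral in (4.1) by $\Lambda$. Since $m$ is nondecreasing and equals $1$ on $[1,\infty)$, we have $\Lambda\ge2$ and $m(2/n)\le\Lambda/\sqrt n$. If $8\Lambda/\sqrt n>\theta$, the upper bound follows from $\|Y_n\|\le\sqrt n$. Otherwise let $J\ge1$ be the largest integer with $\theta^J\ge8\Lambda/\sqrt n$. For $1\le j\le J$ put
$$\delta_j=\tfrac12\sup\{\delta:m(\delta)\le\theta^j/8\}.$$
Then $1/n\le\delta_j\le1/2$, and Corollary 1 applies. Since $\delta>2\delta_j$ implies $\theta^j<8m(\delta)$, we have $\sum_{j\le J}\theta^j1_{\{\delta>2\delta_j\}}\le128\,m(\delta)$. Integration against $\delta^{-3/2}d\delta$ over $[1/n,\infty)$ gives
$$\sum_{j\le J}\theta^j\delta_j^{-1/2}\le C\Lambda.$$
From this and (2.5) we obtain $\log N_{[\,]}(\theta^J)\le C\sqrt n\,\Lambda$ and
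$$\sum_{i\le J}\big(\theta^i\log N_{[\,]}(\theta^i)\big)^{1/2}\le C\sum_{i\le J}\theta^{i/2}\sum_{j\le i}(\theta^j/\delta_j)^{1/2}\le C\Lambda.\tag{4.2}$$

Take $\pi$ from Lemma 5 with $\mathcal A=S$ and $\varepsilon=\theta^J$. Dudley's entropy bound ([15], Theorem 11.17) and (4.2) give
$$E\max_A|W(\pi A)|\le1+C\int_0^1\Big(\frac{\log N_{[\,]}(\max(u,\theta^J))}{u}\Big)^{1/2}du\le C\Lambda.$$
As $\sqrt n\,\theta^J\le8\Lambda/\theta$, Lemmas 4 and 5 yield the upper bound.

Suppose that $\Lambda$ stays bounded as $n\to\infty$. Then $J\to\infty$ in (4.2), so
$$\int_0^1\sqrt{\log N(u)/u}\;du<\infty.\tag{4.3}$$
By Dudley's continuity theorem [7], $S$ is pregaussian, and Theorem 1 applies. Conversely, if $S$ is Donsker, then (3.2) allows us to use Proposition 1 with $\alpha=1$ and $K$ arbitrarily small. Hence $m(\delta)=o(\sqrt\delta)$. ∎

Division of (4.1) by $\sqrt n$ gives at once

**Corollary 2.** *For every $P$, the quantity $E^*\|\mu_n-P\|$ tends to zero if and only if $m(\delta)\to0$ as $\delta\to0$. For $0<\beta<1/2$ it is $O(n^{-\beta})$ if and only if $m(\delta)=O(\delta^\beta)$.*

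## §5. Two Examples

Unlike the condition of Theorem 1, the two conditions of Theorem 2 leave a gap. The following examples show that the sufficient condition is exact for one family of laws, and that no rate can be added to the necessary condition.

*Example 1.* Let $P$ consist of atoms of masses $p_i$ on a circle. Then $m(\delta)=\sum_{p_i\le\delta}p_i$, and so
$$\int_0^\infty m(\delta)\delta^{-3/2}d\delta=2\sum_i\sqrt{p_i}.$$
Every finite set of atoms is cut out by a polygon, which gives $E\|W\|\ge\sum\sqrt{p_i/2\pi}$. For these laws the integral condition is therefore also necessary. We recover the Durst–Dudley criterion [11] for countable sample spaces.

*Example 2.* Let $1=a_1\ge a_2\ge\cdots$ be positive numbers tending to zero, as slowly as we like. Put $p_j=\kappa a_j^24^{-j}$, where $\kappa\in[1,2]$ is determined by $\sum2^jp_j=1$. We construct an absolutely continuous law on $I^2$ for which $S$ is Donsker and
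$$m(p_j)\ge a_j\sqrt{p_j},\qquad\log N(2^jp_j/48)\ge2^j/24\qquad(j\ge1).\tag{5.1}$$
When $\sum a_j=\infty$, (5.1) shows that both the integral of Theorem 2 and the entropy integral (4.3) diverge. A fortiori the bracketing integral diverges, so the theorems of [9] and [16] do not apply.

The $j$-th *row* $Z_j$ is a union of $2^j$ disjoint closed discs $B_{j,1},\dots,B_{j,2^j}$, with centres
$$\big(u_i,\ 1-2^{-j}-b_j(u_i-\tfrac12)^2\big),\qquad u_i=i/(2^j+1).$$
Each disc carries the mass $p_j$, uniformly distributed. Choose first $b_j>0$ and then the radii so small that the following hold.

(a) $Z_j$ lies in $I^2$, within distance $2^{-j-3}$ of the line at height $1-2^{-j}$.

(b) Each disc of $Z_j$ lies in an open halfplane which misses the other discs of $Z_j$.

(c) If $i<l<k$, then $B_{j,l}$ lies in every triangle with one vertex in $B_{j,i}$, one in $B_{j,k}$, and one in the rectangle $[0,1]\times[1-3\cdot2^{-j-2},1]$.

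This is possible because the centres lie on a strictly concave arc which becomes flat as $b_j\to0$, and the rectangle is compact. By (a), the rectangle contains all higher rows. Property (b) and Lemma 1, with $Q=Z_j$, give (5.1).

For the uniform law on a disc, $S$ is pregaussian [6, 7]. Choose independent versions of the processes $A\mapsto W(A\cap B_{j,i})$ with bounded, uniformly continuous paths. Let $V_{j,i}$ be their supremum norms, and let $W_j$ be their sum over $i$. By scaling, $V_{j,i}$ is distributed as $\sqrt{p_j}\,V$ for a fixed square integrable variable $V$.

Suppose that $A$ meets a row higher than $Z_j$. By (c), $A$ contains all discs of $Z_j$ between the first and the last that it meets. Hence
$$|W_j(A)|\le M_j:=\max_{i\le k}\Big|\sum_{l=i}^kW(B_{j,l})\Big|+2\max_iV_{j,i}.$$
By Doob's inequality $EM_j\le C\sqrt{2^jp_j}$, so $\sum M_j<\infty$ almost surely.

The same bound is trivial for a row which $A$ does not meet. So it can fail only for the highest row met by $A$, if there is one. For that row we use $|W_j(A)|\le\sum_iV_{j,i}$. These sums have means at most $Ca_j$ and summable variances, so they tend to zero almost surely. Therefore
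$$\sup_{A\in S}\sum_{j>J}|W_j(A)|\le\sum_{j>J}M_j+\sup_{j>J}\sum_iV_{j,i}\to0\quad\text{a.s. as }J\to\infty.$$
Thus $\sum_jW_j$ is a version of $W$ with bounded, uniformly $\rho$-continuous paths. The class $S$ is pregaussian, and by Theorem 1 it is Donsker.
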